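\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{The degree and Galois group of Sinkhorn scaling\\ with deletions and insertions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

An $\epsilon$-assignment matches part of a set of size $n$ with part of a set of size $m$. It deletes the rest of the first set and inserts the rest of the second. Its continuous relaxation is an $\epsilon$-bi-stochastic matrix: a nonnegative $(n+1)\times(m+1)$ matrix whose first $n$ rows and first $m$ columns sum to $1$.

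The main theorem of Brun, Ga\"uz\`ere, Bougleux and Yger~\cite{BGBY} states that a nonnegative matrix $A$ has an $\epsilon$-bi-stochastic scaling $B=D_1AD_2$ exactly when it has total support, and that $B$ is then unique. When deletions and insertions are forbidden, this is the theorem of Sinkhorn and Knopp~\cite{SK}. We strengthen it by counting the scalings of a general complex matrix and by describing $B$ as an algebraic function of $A$.

For the classical problem, such descriptions have been sought for matrices without zeros. Nathanson~\cite{Nat} solved the $2\times2$ case, and Ekhad and Zeilberger~\cite{EZ} the symmetric $3\times3$ case. Rowland and Wu~\cite{RW} showed that the entries have degree $6$ in the $3\times 3$ case. They conjectured an explicit equation for every size, of degree $\binom{2n-2}{n-1}$ for square matrices. The degree bound was proved by Fang~\cite{Fang}, and the equation by Colbrook and Stepaniants~\cite[Theorem 11.1]{CS}. When the prescribed line sums are generic, the number of complex scalings is a toric maximum likelihood degree~\cite{ML,CHKO}. To our knowledge the Galois group was not known, even for positive matrices of arbitrary size. Esterov's theorem on general polynomial systems~\cite{Est} does not apply, because the row and column equations share their coefficients.

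We allow zeros and keep the line sums equal to $1$. For every pattern with total support, a general complex matrix has exactly $d$ scalings, where $d$ counts the degree vectors of spanning trees. Our main contribution concerns the Galois group in two families, each with an arbitrary connected pattern of substitutions.
\begin{itemize}
\item If all deletions and insertions are allowed, as in the algorithm of~\cite{BGBY}, the group is the symmetric group $S_d$. The scalings are the eigenvectors of an explicit $d\times d$ matrix with irreducible characteristic polynomial.
\item If none is allowed, as in~\cite{SK}, the group contains the alternating group $A_d$ unless the pattern is a cycle. For positive square matrices it is $S_d$.
\end{itemize}
In both families this gives the complete list of patterns for which $B$ is expressible by radicals. For patterns between the two families we obtain the degree but not the group.

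Section~\ref{sec:def} fixes the notations. Section~\ref{sec:main} states the theorem and proves its first two parts, which follow from standard convex and toric arguments. Section~\ref{sec:open} treats the first family by the method of Harris~\cite{Har}, namely double transitivity and a transposition. Section~\ref{sec:formula} adapts the determinantal identity of~\cite{RW,CS} to that family. Section~\ref{sec:closed} treats the second family by an induction that follows one solution to infinity. Section~\ref{sec:cons} draws the consequences.

\section{Definitions and notations}\label{sec:def}

Let $A$ be a complex $(n+1)\times(m+1)$ matrix. Its corner entry is not affected by scaling, and we take it equal to $1$. Let $V$ be the disjoint union of the first $n$ rows and the first $m$ columns. A \emph{general} point of an irreducible variety is a point outside some proper algebraic subset.

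\begin{definition}[pattern]
The pattern $E$ of $A$ is the set of positions of its nonzero entries, the corner excepted. Each $e\in E$ has one or two ends in $V$. Those with two ends are the edges of the inner graph $G$ on $V$, and the others are the border positions. We identify $A$ with a vector $a\in(\C^*)^E$.
\end{definition}

For $x\in(\C^*)^V$ and $\phi\in\C^V$, put $x^e=\prod_{v\in e}x_v$ and $\phi(e)=\sum_{v\in e}\phi_v$. The \emph{line sums} of $b\in\C^E$ are the numbers $\sum_{e\ni v}b_e$, $v\in V$. Let $L$ be the affine space where they all equal $1$, and $Z$ the vector space where they all vanish. Put $L^\circ=L\cap(\C^*)^E$.

\begin{definition}[solution]
A scaling of $a$ is a vector $(a_ex^e)_{e\in E}$. It represents a matrix $D_1AD_2$, where $D_1,D_2$ are invertible and diagonal with last entry $1$. A solution for $a$ is a scaling of $a$ that lies in $L$.
\end{definition}

\begin{definition}[total support]
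The pattern has total support if $L$ contains a $0/1$ vector and every $e\in E$ lies in the support of such a vector.
\end{definition}

These vectors are the $\epsilon$-assignments contained in $E$. By total unimodularity they are the vertices of $L\cap\mathbb R_{\ge0}^E$. Total support is therefore equivalent to the existence of a point $b^0\in L$ with positive coordinates.

\begin{definition}[open and closed patterns]
A pattern, or a connected component of $G$, is open if each of its vertices carries a border position. It is closed if none does, and mixed otherwise.
\end{definition}

\begin{definition}[the number $d$]\label{def:d}
Let $G$ be connected. If $E$ is closed, put $H=G$. Otherwise let $H$ be the bipartite graph on all rows and columns whose edges are $E$ and the corner. We denote by $d$ the number of distinct vectors of row degrees of spanning trees of $H$.
\end{definition}

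Let $T$ be the quotient of $(\C^*)^E$ by scalings. It is a torus of dimension $\dim Z$, with characters $a^z=\prod a_e^{z_e}$ for $z\in Z\cap\mathbb Z^E$. The solutions for $a$ form a fibre of the projection $\Phi:L^\circ\to T$. We identify subsets of $T$ with their preimages in $(\C^*)^E$.

In logarithmic coordinates on $T$, the map $\Phi$ is the gradient on $L$ of $\sum(b_e\log b_e-b_e)$. Its differential at $b$ is thus the symmetric form $\sum z_ez'_e/b_e$ on $Z$.

\begin{definition}[degenerate point]
The kernel of $b\in L^\circ$ is the kernel of this form, that is, the set of $\zeta\in Z$ with $\zeta_e=b_e\phi(e)$ for some $\phi$. The point $b$ is degenerate if its kernel is nonzero.
\end{definition}

The form is positive definite at $b^0$. Under total support, $\Phi$ is therefore a finite covering over a dense Zariski open subset of $T$.

\begin{definition}[Galois group]
The group $\Gamma$ of the pattern is the monodromy group of this covering. Equivalently~\cite{Har}, it is the Galois group over $\C(a)$ of the solutions for a matrix with indeterminate entries.
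\end{definition}

The group $\Gamma$ is transitive because $L^\circ$ is irreducible. A \emph{meridian} of a hypersurface is a small loop around it at a general point. We use the following classical results of Jordan~\cite[Section 3.3]{DM} on a doubly transitive subgroup of $S_d$. If it contains a transposition, it is $S_d$. If it contains a $3$-cycle, or if $d\ge9$ and it contains a product of two disjoint transpositions, it contains $A_d$.

Finally, $L$, $T$ and $\Phi$ are products over the components of $G$. The numbers of solutions of the components multiply, and $\Gamma$ is the direct product of their groups. It suffices to study connected inner graphs.

\section{Existence, uniqueness and number of solutions}\label{sec:main}

\begin{theorem}\label{th:main}
Let $E$ be a pattern with connected inner graph $G$.
\begin{enumerate}
\item A nonnegative matrix with pattern $E$ has a solution with positive $D_1,D_2$ if and only if $E$ has total support. This solution is unique. The matrices $D_1,D_2$ are unique if and only if $E$ is not closed.
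\end{enumerate}
Assume now that $E$ has total support.
\begin{enumerate}\setcounter{enumi}{1}
\item A general complex matrix with pattern $E$ has exactly $d$ solutions. The entries of a solution generate an extension of degree $d$ of $\C(a)$.
\item If $E$ is open, then $\Gamma=S_d$. For general $a$, the solutions are given by the eigenvectors of the $d\times d$ matrix of Proposition~\ref{pr:eig}.
\item Let $E$ be closed and $n\ge2$. If $G$ is a cycle, then $\Gamma$ is cyclic of order $d=n$. Otherwise $\Gamma\supseteq A_d$, with $d=4$ for the $3\times3$ tridiagonal pattern (up to permutations) and $d\ge5$ for all others. If $G$ is complete bipartite, then $d=\binom{2n-2}{n-1}$ and $\Gamma=S_d$.
\end{enumerate}
\end{theorem}

Part 1 is the theorem of~\cite{BGBY}. We include the usual convexity proof (see~\cite{RS}).

\begin{proof}[Proof of part 1]
A positive solution is a positive point of $L$, so total support is necessary. Conversely, $x=\exp\phi$ gives a solution exactly when the real vector $\phi$ is a critical point of
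\[
\sum_ea_e\exp\phi(e)-\sum_v\phi_v=\sum_e\bigl(a_e\exp\phi(e)-b^0_e\phi(e)\bigr).
\]
This is a strictly convex and coercive function of $(\phi(e))_e$. The map $\phi\mapsto(\phi(e))_e$ is injective exactly when $E$ has a border position.
\end{proof}

From now on $E$ has total support. Call a nonempty set $S\subseteq E$ \emph{singular for $a$} if two conditions hold: some $\phi$ satisfies $\phi(e)=1$ on $S$, and some scaling of $a$ agrees on $S$ with a vector of $Z$ whose support is $S$.

\begin{lemma}\label{le:lim}
(a) The points $a$ for which a given $S$ is singular lie in a hypersurface whose equation involves only the $a_e$ with $e\in S$.

(b) Let $a^{(\nu)}\to a$ in $(\C^*)^E$, and let $b^{(\nu)}$ be a scaling of $a^{(\nu)}$. If $b^{(\nu)}\to b\in L$, then $b$ is a solution for $a$. If $\|b^{(\nu)}\|\to\infty$ and $b^{(\nu)}/\|b^{(\nu)}\|\to z\in Z$, then the support of $z$ is singular for $a$, and $z$ agrees on it with a scaling of $a$.
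\end{lemma}

\begin{proof}
(a) Define $Z_S$ and $T_S$ with $S$ in place of $E$. They have equal dimensions. If $\phi(e)=1$ on $S$, multiplication by a scalar is a scaling on $S$. The projection $Z_S\cap(\C^*)^S\to T_S$ is then constant along lines through the origin, so it is not dominant.

(b) In the first case $b^0-\re b\in Z$, whence
\[
\sum_e(b^0_e-\re b_e)\log\bigl|b^{(\nu)}_e/a^{(\nu)}_e\bigr|=0 .
\]
The terms with $b_e\ne0$ are bounded and those with $b_e=0$ tend to $-\infty$. Hence $b\in L^\circ$, and we conclude by continuity of $\Phi$.

In the second case let $S$ be the support of $z$. On $S$ we have $\log|b^{(\nu)}_e/a^{(\nu)}_e|/\log\|b^{(\nu)}\|\to1$, so some $\phi$ satisfies $\phi(e)=1$ on $S$. Thus $b^{(\nu)}/\|b^{(\nu)}\|$ agrees on $S$ with a scaling of $a^{(\nu)}$. We pass to the limit in $T_S$.
\end{proof}

In particular, $\Phi$ is a covering near every $a$ that has no singular set and no degenerate solution.

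\begin{proof}[Proof of part 2]
Let $a$ be general, and let $Y$ be the projective closure of its set of scalings. By Lemma~\ref{le:lim}, $Y$ meets the projective closure of $L$ only at the solutions. These are nondegenerate, so the intersection is transversal and has $\deg Y$ points.

The degree of the toric variety $Y$ is the normalized volume of the convex hull of $0$ and the exponent vectors of the $x^e$~\cite[Chapter 6]{GKZ}. Let $Q_H$ be the root polytope of $H$, the convex hull of the incidence vectors of its edges. If $E$ is closed, our polytope is a pyramid of lattice height $1$ over $Q_H$. Otherwise it is the isomorphic image of $Q_H$ obtained by forgetting the coordinates of the last row and column. The normalized volume of $Q_H$ is $d$ by a theorem of Postnikov~\cite[Section 12]{Pos}; see also~\cite{KP}. The statement on the field follows from the transitivity of $\Gamma$.
\end{proof}

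The \emph{conormal} of a hypersurface with reduced local equation $F=0$ is the vector $(a_e\,\partial F/\partial a_e)_e\in Z$. Its use in the next lemma is modelled on the logarithmic Gauss map of a discriminant~\cite[Chapter 9]{GKZ}.

\begin{lemma}\label{le:fold}
(a) Over a general point of an irreducible hypersurface $D\subset T$, the kernel of every degenerate solution is spanned by the conormal of $D$.

(b) Let the kernel of $b$ be spanned by a vector $\zeta=(b_e\phi(e))_e$ without zero coordinate, and let $\sum b_e\phi(e)^3\ne0$. Then the degenerate points near $b$ map onto a piece of an irreducible hypersurface $D$. Assume that $E$ is not singular for a general point of $D$. Assume also that no degenerate point near $b$ shares its kernel with another point of its fibre. Then $\Gamma$ contains a transposition.
\end{lemma}

\begin{proof}
(a) Such a solution lies on a component of the degenerate locus that dominates $D$. By generic smoothness, the image of the differential of $\Phi$ is the tangent space of $D$. The differential is symmetric, so its kernel is the annihilator of its image.

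(b) The third derivative of $\sum(b_e\log b_e-b_e)$ along $\zeta$ is $-\sum b_e\phi(e)^3\neq0$. Hence $\Phi$ has a fold at $b$: in local coordinates it is $(s_1,s_2,\dots)\mapsto(s_1^2,s_2,\dots)$. The conormal of $D$ has no zero coordinate, so the equation of $D$ involves every variable. By Lemma~\ref{le:lim}(a), a general point of $D$ has no singular set. By (a), it has only one degenerate solution. A meridian of $D$ therefore acts as a transposition.
\end{proof}

\section{Open patterns}\label{sec:open}

We scale the border entries of $A$ to $1$ and call the resulting inner entries $K_{vw}$. A solution has border entries $u_v$ and inner entries $P_{vw}=K_{vw}u_vu_w$, with $u_v+\sum_wP_{vw}=1$. In this section $K$ and $P$ are symmetric $V\times V$ matrices supported on the edge set $E_0$ of $G$. The $P_{vw}$ are coordinates on $L$. If $|V|\le2$, then $d\le2$ and $\Gamma=S_d$. Let $|V|\ge3$.

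Put $\sigma_v=1$ on rows and $\sigma_v=-1$ on columns. On a connected bipartite graph, the system $\sum_wy_{vw}=c_v$ is solvable exactly when $\sum\sigma_vc_v=0$. Its rank is the number of vertices minus one.

\paragraph{Double transitivity.}
A second scaling of the same matrix, with border entries $(1+z_v)u_v$, is a solution exactly when
\begin{equation}\label{eq:two}
\sum_wP_{vw}z_w=-\frac{z_v}{1+z_v}\qquad(v\in V).
\end{equation}
Pairs of distinct solutions thus correspond to pairs $(P,z)$ satisfying~\eqref{eq:two} with $z\ne0$. We sort them by the support $S$ of $z$.

Let $S=V$, and put $y_{vw}=P_{vw}z_vz_w$. Then~\eqref{eq:two} defines an affine bundle of rank $|E_0|-|V|+1$ over an open subset of the hypersurface
\[
\sum_v\sigma_v(q_v+q_v^{-1}-2)=0,\qquad q_v=1+z_v .
\]
This equation reads $q_1^2-cq_1+1=0$, where $c$ is a Laurent polynomial in the other variables with at least four nonconstant terms. A factorization would force $c=M+M^{-1}$ for a single term $M$. So the hypersurface is irreducible, and these pairs form an irreducible variety of dimension $|E_0|$.

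Let $S\neq V$. On each component $C$ of the subgraph induced by $S$, the vector $z$ satisfies one nontrivial equation, and $P$ then satisfies $|C|-1$ independent equations. So $C$ contributes at most its number of edges to the dimension. At a vertex outside $S$ and adjacent to $S$, equation~\eqref{eq:two} is a nontrivial condition on the remaining entries of $P$. These pairs therefore have dimension less than $|E_0|=\dim T$.

Only one component of the variety of pairs dominates $T$, so $\Gamma$ is doubly transitive.

\paragraph{A transposition.}
The kernel of a solution consists of the vectors $(b_e\phi(e))_e$ with $P\phi=-\phi$. Choose $P$ negative on $E_0$ and of spectral radius $1$. Then $u_v>1$, and by the Perron--Frobenius theorem $\phi$ is positive and unique up to a factor. Moreover
\[
\sum_eb_e\phi(e)^3=\sum_v\phi_v^3+3\sum_v\phi_v^2(P\phi)_v=-2\sum_v\phi_v^3\ne0 .
\]
The set $E$ is never singular, since $\phi_v=\phi_w=\phi_v+\phi_w=1$ is impossible.

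Take a degenerate point near this one. Suppose that a second solution, given by $z\ne0$, has the same kernel vector, with $\phi'$ in place of $\phi$. The border coordinates give $\phi'_v=\phi_v/(1+z_v)$. The inner coordinates then give $\phi_vz_w+\phi_wz_v=0$ on every edge. By connectivity $z_v=c\,\sigma_v\phi_v$ with $c\ne0$, so $Pz=z$. Now~\eqref{eq:two} forces $z_v=-2$ for all $v$. Then $P\one=\one$ and $u=0$, a contradiction.

Lemma~\ref{le:fold}(b) gives a transposition, and $\Gamma=S_d$.

\section{A constructive formula}\label{sec:formula}

We keep an open pattern with at least one inner edge, and now view $K$ and $P$ as $n\times m$ matrices. Thus $K_{ij}=a_{ij}/(a_{i,m+1}a_{n+1,j})$. Let $\mu=\sum P_{ij}$ be the total mass of the substitutions.

A pair $(I,J)$ of $k\ge0$ rows and $k$ columns is \emph{matchable} if $G$ contains a perfect matching between $I$ and $J$. For such a pair put $\theta_{IJ}=\one^TK_{IJ}^{-1}\one$, which is defined for general $K$. For ordered lists $I,J$, write $[I|J]=\det P_{IJ}$. This minor vanishes unless $(I,J)$ is matchable. The list $I_{s\to i}$ is $I$ with its $s$-th element $i_s$ replaced by $i$.

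\begin{proposition}\label{pr:eig}
For every solution and every pair with $\det K_{IJ}\ne0$,
\begin{align*}
\mu\,[I|J]={}&(\theta_{IJ}+2k)[I|J]-\sum_{s,s'}(-1)^{s+s'}[I\setminus i_s\,|\,J\setminus j_{s'}]\\
&+\sum_{s,\ i\notin I}[I_{s\to i}|J]+\sum_{s,\ j\notin J}[I|J_{s\to j}]+\sum_{i\notin I,\ j\notin J}[I,i\,|\,J,j].
\end{align*}
The right-hand sides define a matrix $\mathcal M(K)$ indexed by the matchable pairs. It has size $d$, and its characteristic polynomial is the minimal polynomial of $\mu$ over $\C(a)$. For general $K$, its eigenvectors, normalized by $[\emptyset|\emptyset]=1$, are exactly the vectors of minors of the $d$ solutions. In particular their coordinates $[i|j]$ are the entries $P_{ij}$.
\end{proposition}

That $d$ equals the number of matchable pairs also follows from work of Ohsugi and Tsuchiya~\cite{OT}.

\begin{proof}
Let bars denote complements, and put $Q=P_{IJ}^{-1}$, $\alpha=P_{I\bar J}\one$ and $\beta=P_{\bar IJ}^T\one$. We have $\theta_{IJ}=u_J^TQu_I$, with $u_I=\one-\alpha-P_{IJ}\one$ and $u_J=\one-\beta-P_{IJ}^T\one$. Expanding gives
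\[
\mu=\theta_{IJ}+2k-\one^TQ\one+\beta^TQ\one+\one^TQ\alpha+\bigl(\one^TP_{\bar I\bar J}\one-\beta^TQ\alpha\bigr).
\]
Multiply by $[I|J]$. Cramer's rule and the Schur complement formula give the identity.

Let $N$ be the number of matchable pairs. In the symmetric notation of Section~\ref{sec:open}, the solutions for $\lambda K$ are $u=w/\lambda$, where $w_v(1+(Kw)_v)=\lambda$ for all $v$. At $\lambda=0$, each matchable set $S=I\cup J$ gives the root $w_S=-K_{SS}^{-1}\one$, with $w=0$ outside $S$. Its Jacobian is
\[
\det K_{SS}\prod_{v\in S}w_v\prod_{v\notin S}\bigl(1+(Kw)_v\bigr).
\]
This is nonzero when $K$ is the adjacency matrix of a perfect matching of $S$, hence also for general $K$. These $N$ distinct roots persist for small $\lambda$, so $d\ge N$.

Let $\lambda\to0$. On the branch $S=\emptyset$, the matrix $P$ tends to $0$. On the branch of a single edge, the entry of that edge tends to infinity and the other entries of $P$ stay bounded. So no nonconstant affine function on $L$ takes the same value on all solutions. As $\Gamma=S_d$, there is no intermediate field, and each such function has degree $d$.

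In particular $\mu$ has degree $d$. It is an eigenvalue of $\mathcal M(K)$, so $d\le N$. Hence $d=N$, and the $d$ values of $\mu$ are simple eigenvalues.
\end{proof}

This completes part 3 of Theorem~\ref{th:main}.

\section{Closed patterns}\label{sec:closed}

Now $G$ is connected, with $n\ge2$ rows and $n$ columns, and every edge lies in a perfect matching. We regard vectors as $n\times n$ matrices and write scalings as $a_{ij}x_iy_j$. We change the sign of $\phi$ on the columns, so that $\phi(ij)=\phi_i-\phi_j$.

If $G$ is a cycle, the entries of a point of $L$ alternate between $t$ and $1-t$, and $\Phi=(t/(1-t))^n$. So $\Gamma$ is cyclic of order $n$, and no point is degenerate.

\subsection{The large solution}

Let $\delta(a)=\det a$ and $\Delta=\{\delta=0\}\subset T$. The pattern is fully indecomposable, so $\delta$ is irreducible by a theorem of Frobenius~\cite[Section 9.2]{BR}. It involves every variable. By Lemma~\ref{le:lim}(a), a general point of $\Delta$ has no singular set other than $E$.

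\begin{lemma}\label{le:large}
A general $a_0\in\Delta$ has rank $n-1$ and can be scaled to lie in $Z$. All its cofactors then equal some $\tau\ne0$.

Let $r$ be a vector of line sums whose row total and column total both equal $|r|\ne0$. For $a\notin\Delta$ near $a_0$, exactly one scaling of $a$ with line sums $r$ is close to the point at infinity in the direction $a_0$. It satisfies $x_iy_j=h_{ij}(a,r)/\delta(a)$, where $h_{ij}$ is holomorphic and $h_{ij}(a_0,r)=\tau|r|$.
\end{lemma}

\begin{proof}
Let $M$ be a permutation matrix in the pattern. Then $b^0-M\in Z$ has support $E$. It has rank $n-1$, since $M^{-1}b^0$ is an irreducible stochastic matrix. Singular matrices near it have null vectors without zero coordinate, and scaling by these vectors puts them in $Z$. As $\Delta$ is irreducible, the first assertion follows. The adjugate of $a_0\in Z$ is a multiple of $\one\one^T$.

Write the scaling as $c/s$, where $c$ has line sums $sr$ and one entry of $c$ is fixed to that of $a_0$. The pairs $(c,s)$ form an affine space of dimension $\dim T$. Near $(a_0,0)$, the projection to $T$ maps $\{s=0\}$ isomorphically to $\Delta$, with inverse given by the null vectors. Moreover $\partial_s\det c=\tau|r|\ne0$ at this point. So the projection is locally biholomorphic. It follows that $c$ is a scaling of $a$ by holomorphic factors equal to $1$ at $a_0$, and that $\delta(a)/s$ is holomorphic with value $\tau|r|$ at $a_0$.
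\end{proof}

For $r=\one$ we call this scaling the \emph{large solution}. By Lemma~\ref{le:lim}(b), all other solutions tend to solutions for $a_0$ as $a\to a_0$.

\subsection{Removing an ear}

Let $G$ not be a cycle. By the bipartite ear decomposition~\cite[Section 4.1]{LP}, $G$ is obtained from a connected graph $G'$ with total support and $n'\ge2$ rows by adding an \emph{ear}. This is a path with $2k+1$ edges and new interior vertices, from a row $i_0$ to a column $j_0$ of $G'$. Primes refer to $G'$, and we put $p=k+1$.

The entries of a point of $L$ along the ear are $t,1-t,\dots,t$. We scale the entries of $a$ along the ear to $\kappa,1,\dots,1$. A solution for $(a',\kappa)$ is then a pair $(B',t)$ with two properties. First, $B'=(a'_{ij}x_iy_j)$ has line sums $1-t$ at $i_0,j_0$ and $1$ elsewhere. Second,
\begin{equation}\label{eq:ear}
\frac{t^{p}}{(1-t)^k}=\kappa\,x_{i_0}y_{j_0}.
\end{equation}

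Let $B'_0$ be a nondegenerate solution of $G'$. Near it, the first property makes $B'$ a holomorphic function of $(a',t)$. Then~\eqref{eq:ear} says that $\kappa$ is $t^p$ times a nonvanishing function. For small $\kappa\ne0$ there are thus exactly $p$ solutions near $(B'_0,0)$, all nondegenerate. We call them the \emph{packet} of $B'_0$.

\begin{lemma}\label{le:types}
Let $(a',\kappa)\to(a'_0,0)$, where no proper subset of $E'$ is singular for $a'_0\in(\C^*)^{E'}$. Every sequence of solutions has a subsequence of one of three types.
\begin{itemize}
\item[I.] It converges to $(B'_0,0)$, where $B'_0$ is a solution for $a'_0$.
\item[II.] All entries of $B'$ on $E'$ tend to infinity. This requires $\delta'(a'_0)=0$.
\item[III.] It converges to a point $(B'_0,t_0)$, where $B'_0$ vanishes on some edge of $G'$ and $t_0$ is a negative integer.
\end{itemize}
In type III with $n'=3$, the support of the limit is a connected spanning subgraph of $G$.
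\end{lemma}

\begin{proof}
Along a cycle through the ear, the alternating product of the entries is the same for a solution as for $a$, so it tends to $0$ or $\infty$. It is homogeneous of degree zero. Hence no such cycle lies in the support of a limit of $b$ or of $b/\|b\|$.

Let the sequence be unbounded. Along a subsequence, $b/\|b\|$ tends to a vector of $Z$, whose support is a union of cycles. This support lies in $E'$ and is singular for $a'_0$, so it equals $E'$. This is type II.

Let the sequence converge to $\bar b=(B'_0,t_0)$. If $B'_0$ has support $E'$, then $x_{i_0}y_{j_0}$ is bounded and~\eqref{eq:ear} gives $t_0=0$. This is type I.

Otherwise, let $\hat b\in L$ have $t=0$ and be positive on $E'$, and put $z=\hat b-\re\bar b\in Z$. Along the sequence,
\[
\sum_ez_e\log|b_e|=\sum_ez_e\log|a_e|=-\re t_0\,\log|\kappa|+O(1).
\]
The left side tends to $-\infty$, so $\re t_0<0$. The ear thus lies in the support of $\bar b$, and $i_0,j_0$ lie in different components of the support of $B'_0$. Compare row and column sums in these two components. The first has $-t_0$ more columns than rows, and the second has $-t_0$ more rows than columns. So $t_0$ is an integer and each component has at least three vertices, which also gives the last assertion.
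\end{proof}

Let $W=\{b\in L:\det b=0\}$. We identify $W'$ with $W\cap\{t=0\}$.

\begin{lemma}\label{le:det}
(a) Every irreducible component of $W$ contains an irreducible component of $W'$.

(b) A general point of each component of $W$ is a nondegenerate point of $L^\circ$. This also holds for cycles.
\end{lemma}

\begin{proof}
(a) Expansion along the ear gives
\[
\pm\det b=(1-t)^k\det B'\pm t^{p}\operatorname{cof}_{i_0j_0}B'.
\]
Write $B'=B'_t+z$, with $B'_t$ affine in $t$ and $z\in Z'$. All cofactors of $z$ equal one nonzero form $\tau'(z)$ of degree $n'-1$, and $\det z=0$. So the part of $\pm\det b$ of highest degree in $z$ is $q(t)\tau'(z)$, where
\[
q(t)=(1-t)^k(n'-t)\pm t^{p}.
\]
As $q(0)\ne0$, every factor of $\det b$ keeps its degree in $z$ at $t=0$. It remains to exclude a factor $t-t_0$.

For such a factor, $q(t_0)=0$. Take a perfect matching with $t=0$ and one with $t=1$. Their symmetric difference contains a cycle through the ear, of length $2\ell$. Moving the first matching along this cycle gives a line of $L$ on which $\det b=\pm(1-t)^\ell\pm t^\ell$. Hence $|t_0|=|1-t_0|$, and $q(t_0)=0$ then gives $|t_0|=|n'-t_0|$. So $\re t_0=1/2=n'/2$, which contradicts $n'\ge2$.

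(b) For a cycle, $\pm(1-t)^n\pm t^n$ does not vanish at $0$ or $1$, and no point is degenerate. For other graphs we use induction. By (a), a component of $W$ contains a point $(B'_0,0)$ with $B'_0$ nondegenerate. It is not the hyperplane $t=0$, which contains a permutation matrix. So it contains points of packets, and these are nondegenerate.
\end{proof}

By (b), each component of $W$ dominates $\Delta$, and a general $a_0\in\Delta$ has only nondegenerate solutions. Near $a_0$, the solutions are the $d-1$ continuations of these together with the large solution. In particular a meridian of $\Delta$ acts trivially.

\begin{lemma}\label{le:key}
The set of solutions at a suitable base point splits as $\Omega_1\cup\Omega_2$, where $\Omega_1$ is a union of $d'$ packets, and the following hold.
\begin{itemize}
\item[(a)] Some subgroup $\Pi\subseteq\Gamma$ permutes the packets as $\Gamma'$. Every composition factor of its action on $\Omega_2$ is cyclic or a subquotient of $S_{d'-1}$.
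\item[(b)] Every transposition inside a packet is the restriction to $\Omega_1$ of an element of $\Gamma$. If $G'$ is a cycle or $n'=3$, the transposition itself belongs to $\Gamma$.
\item[(c)] Every orbit of $\Gamma$ on ordered pairs of distinct solutions contains a pair taken from two different packets.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a general $a'_0\in\Delta'$, scaled to lie in $Z'$, and a small ball $U$ around $(a'_0,0)$. By Lemma~\ref{le:types}, for a solution over $U$ the number $\min_{e\in E'}|b_e|$ is close to one of finitely many positive values, or very large, or very small. This assigns to each solution a type I, II or III, which is preserved by continuation in $U$. Solutions of types I and III are uniformly bounded.

Take a base point in $U$ with $a'$ general and then $\kappa$ sufficiently small. Let $\Omega_1$ be the union of the packets of the $d'$ solutions for $a'$. The packet of the large solution has type II, and the other packets have type I. By Lemma~\ref{le:types} applied at $a'$, the set $\Omega_2$ of remaining solutions has type III.

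\medskip
(a) Put $\mathbb F=\C(a')$ and expand the solutions as Puiseux series in $\kappa$. The absolute Galois group of $\mathbb F((\kappa))$ acts on them through a subgroup $\Pi$ of $\Gamma$. It acts on their constant terms through the whole absolute Galois group of $\mathbb F$, so it permutes the packets as $\Gamma'$.

Let $\mathbb K=\mathbb F(B',t)$ be the field of one solution. It contains $\kappa$ by~\eqref{eq:ear}. For general $a'$ and small $t$, exactly $d'$ scalings have the required line sums, by Lemma~\ref{le:lim}. So $[\mathbb K:\mathbb F(t)]=d'$.

A solution in $\Omega_2$ defines a place of $\mathbb K$ at which an entry of $B'$ vanishes. This place lies above $t=t_0$ for a negative integer $t_0$. There is another place above $t_0$, at which no entry vanishes. Indeed, by Lemma~\ref{le:large} with $|r|=n'-t_0\ne0$, the hyperplane $t=t_0$ of $L^\circ$ dominates $T'$. The residue field $\Bbbk$ of the first place therefore has degree less than $d'$ over $\mathbb F$. Since the characteristic is zero, the completion at that place is obtained from $\Bbbk((\kappa))$ by adjoining a radical. This proves the claim on composition factors.

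\medskip
(b) Let $k\ge1$. Keep $t$ in a compact subset of $\C\setminus\{1,n'\}$ and $a'$ close to $a'_0$. With the scaling of Lemma~\ref{le:large}, equation~\eqref{eq:ear} becomes $\kappa=\delta'(a')F(a',t)$, where $F$ is holomorphic and
\[
F(a'_0,t)=f(t):=\frac{t^{p}}{\tau(1-t)^k(n'-t)},\qquad
\frac{f'(t)}{f(t)}=\frac{pn'-(n'+k)t}{t(1-t)(n'-t)} .
\]
Apart from its zeros and poles, $f$ has a single finite critical point $t_*=pn'/(n'+k)$. It is simple and lies in $(1,n')$. The numbers $\tau f(t_*)$ and $\tau f(\infty)$ have opposite signs, so the fibre of $t_*$ does not contain $\infty$.

The monodromy group of $f$ is transitive and contains a transposition. The poles give it a $(p-1)$-cycle, so it is $S_p$. Any loop of values $\lambda$ avoiding $0$, $f(t_*)$ and $f(\infty)$ is realized by $\kappa=\delta'(a')\lambda$, with $a'$ close enough to $a'_0$. Hence loops in $U$ induce every permutation of the $p$ solutions of type II.

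The critical point persists as $t_*(a')$. It yields a fold above the hypersurface
\[
D:\quad\kappa=\delta'(a')\,F\bigl(a',t_*(a')\bigr).
\]
A meridian of $D$ near $(a'_0,0)$ transposes two solutions of type II and fixes the rest of $\Omega_1$. Conjugating by loops in $U$ and by $\Pi$ gives the first claim.

For the second claim, it suffices to show that solutions of type III are nondegenerate at general points of $D$ near $(a'_0,0)$. Otherwise take a convergent sequence of degenerate ones. By Lemma~\ref{le:fold}(a), the conormal $\zeta$ of $D$ satisfies $\zeta_{ij}/b_{ij}=\phi_i-\phi_j$. On the ear, $\zeta=\pm\kappa$. On $E'$, it tends to a nonzero multiple of $a'_0$. So $\phi_i-\phi_j$ is bounded on the support of the limit, which includes the ear, and unbounded on the other edges.

If $n'=3$, this contradicts the connectivity in Lemma~\ref{le:types}. If $G'$ is a cycle, one of its two paths from $i_0$ to $j_0$ contains a vanishing entry. Let that path have $2k_1+1$ edges and entries $t_1,1-t_1,\dots,t_1$, and let $\zeta_1$ be the value of $\zeta$ on its first edge. Then
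\begin{equation}\label{eq:res}
\phi_{i_0}-\phi_{j_0}=\zeta_1R_1,\qquad R_1=\frac{k_1+1}{t_1}+\frac{k_1}{1-t_1}.
\end{equation}
This is unbounded, whereas summing along the ear shows that it is bounded.

\medskip
(c) Let $b\in W$ lie over a general point of $\Delta$. Near that point, the large solution of $G$ and the continuation of $b$ form a pair, and so determine an orbit. This orbit is locally constant in $b$, so it depends only on the component of $W$ containing $b$. Every orbit arises in this way, because $\Gamma$ is transitive.

By Lemma~\ref{le:det}, applied to $G$ and to $G'$, each component of $W$ contains a point $(B'_0,0)$, where $B'_0$ is a solution for $a'_0$. Choose $b$ close to this point, so that the pair lies over $U$. Its first member has type II, being unbounded near $\Delta$, and its second has type I. Continuing it in $U$ to the base point proves (c).
\end{proof}

\subsection{The induction}

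\paragraph{The base case.}
Let $G$ be a cycle with one ear. It consists of three paths from $i_0$ to $j_0$, with $2k_s+1$ edges and first entries $t_s$, for $s=1,2,3$. We have $\sum t_s=1$ and $n=1+\sum k_s$, and at most one $k_s$ vanishes. We show that $\Gamma=S_d$.

By~\eqref{eq:res}, a point is degenerate exactly when $R_1R_2+R_1R_3+R_2R_3=0$. Put $\eta_s=k_s+1-t_s$ and $c_s=k_s(k_s+1)$. Then $\sum\eta_s=n+1$ and $1/R_s=t_s+k_s-c_s/\eta_s$. The degenerate locus is thus the cubic or conic
\[
\Bigl(n-\sum_{k_s>0}c_s/\eta_s\Bigr)\prod_{k_s>0}\eta_s=0 .
\]
If it were reducible, it would contain a line. By its leading form, this line would be, say, $\eta_1=\text{const}$ with $k_1>0$, and the constant cannot be $0$. Then $c_2/\eta_2+c_3/\eta_3$ would be constant on the line. Its poles must cancel, so $\eta_2+\eta_3=0$ and the sum vanishes. This gives $c_1=n(n+1)$, contradicting $k_1<n$.

So the degenerate locus is irreducible. Its image is the curve continuing the hypersurface $D$ in the proof of Lemma~\ref{le:key}(b). The meridian of this curve is a transposition, and its general conormal has no zero coordinate.

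A singular set is either $E$ or one of the three cycles. So $\Phi$ is a covering outside this curve, $\Delta$, and the three curves $\Delta'$ obtained by taking each path as the ear. The meridian of $\Delta$ is trivial. Each $\Delta'$ differs from $D$, since its conormal vanishes on the ear. A meridian of $\Delta'$ taken in $U$ therefore fixes the solutions of types I and III, which are bounded and nondegenerate. By Lemma~\ref{le:key}(b), it is a product of transpositions belonging to $\Gamma$.

Let $\Gamma_0$ be the normal subgroup generated by the transpositions of $\Gamma$. It contains all meridians, so the monodromy action on its orbits factors through $\pi_1(T)=\mathbb Z^2$. Suppose there are several orbits. Then $\Phi$ factors through a connected unramified cover of $T$ of prime degree $\ell$. So for some integer vector $z\in Z$ not divisible by $\ell$, the function
\[
b^z=\prod_s\bigl(t_s^{k_s+1}(1-t_s)^{-k_s}\bigr)^{z_s}
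\]
is an $\ell$-th power in $\C(L)$. But then $\ell$ divides both $(k_s+1)z_s$ and $k_sz_s$, hence each $z_s$, a contradiction. So $\Gamma_0$ is transitive and generated by transpositions, and $\Gamma=S_d$.

If $n=3$, the pattern is tridiagonal, and Definition~\ref{def:d} gives $d=4$. If $n\ge4$, taking the longest path as the ear gives $d\ge pd'\ge6$.

\paragraph{The inductive step.}
Let $G'$ not be a cycle. By induction, either $d'\ge5$ and $\Gamma'\supseteq A_{d'}$, or $G'$ is the $3\times3$ tridiagonal pattern and $\Gamma'=S_4$. In both cases $\Gamma'$ is doubly transitive. By Lemma~\ref{le:key}(a) and (b), all ordered pairs taken from different packets lie in one orbit. By (c), $\Gamma$ is doubly transitive.

Let $d'\ge5$, and let $\Pi_0$ be the subgroup of $\Pi$ fixing $\Omega_2$ pointwise. The simple group $A_{d'}$ has order greater than $(d'-1)!$, so it is not a composition factor of $\Pi/\Pi_0$. The image of $\Pi_0$ in $\Gamma'$ is therefore a nontrivial normal subgroup, and it contains $A_{d'}$.

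If $p=1$, then $\Pi_0$ contains a $3$-cycle. If $p\ge2$, take $g\in\Gamma$ acting on $\Omega_1$ as a transposition inside a packet, and $h\in\Pi_0$ moving that packet. The commutator $ghg^{-1}h^{-1}$ fixes $\Omega_2$ and is a product of two disjoint transpositions, and $d\ge pd'\ge10$. In both cases Jordan's results give $\Gamma\supseteq A_d$.

Let $G'$ be the $3\times 3$ tridiagonal pattern. If $p\ge2$, then $d\ge8$ and Lemma~\ref{le:key}(b) gives a transposition, so $\Gamma=S_d$. If $p=1$, then $G$ is the $3\times3$ pattern with one zero, and $d=5$. The order of $\Gamma$ is divisible by $5$ and by $|S_4|$, so $\Gamma=S_5$.

\paragraph{Positive matrices.}
Let $G$ be complete bipartite. The row degree vectors of its spanning trees are all the vectors of $n$ positive integers with sum $2n-1$, so $d=\binom{2n-2}{n-1}$. The case $n=2$ is a cycle. For $n\ge3$ we need a transposition.

Write $\psi$ for the column part of the potential and $\phi$ for its row part. Kernel vectors of $B$ correspond to $B\psi=\phi$ and $B^T\phi=\psi$, modulo $(\one,\one)$. Take general real unit vectors $\phi,\psi$ orthogonal to $\one$, and $B=\one\one^T/n+\phi\psi^T$. Its kernel is a line spanned by a vector without zero coordinate, and
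\[
\sum b_{ij}(\phi_i-\psi_j)^3=2\sum\psi_j^3-2\sum\phi_i^3\ne0 .
\]
The resulting hypersurface is not $\Delta$, by Lemma~\ref{le:det}(b).

Suppose that a nearby degenerate point shares its kernel with a solution $(b_{ij}\xi_i/\chi_j)$. Then
\[
\phi_i-\psi_j=(\xi_i/\chi_j)(\phi'_i-\psi'_j).
\]
The left side is a matrix of rank two, so $\xi_i=\alpha+\beta\phi_i$ and $1/\chi_j=\alpha'+\beta'\psi_j$. The column sums give $\chi=B^T\xi=\alpha\one+\beta\psi$. As $\psi$ takes at least three values, $\beta=0$ and the two solutions coincide. Lemma~\ref{le:fold}(b) applies, and the proof of Theorem~\ref{th:main} is complete.\qed

\section{From Galois groups to closed forms}\label{sec:cons}

\begin{corollary}
Let $E$ have total support, and let $G$ be connected with at least one edge.
\begin{enumerate}
\item If $E$ is open, $B$ is expressible by radicals in the entries of $A$ exactly when $G$ is a star with at most three edges.
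\item If $E$ is closed, this holds exactly when $G$ is an edge, a cycle, or the $3\times3$ tridiagonal pattern.
\item For every other open or closed pattern, each entry $b_e$ has degree exactly $d$ over $\C(a)$. It cannot be obtained by extracting radicals and solving equations of degree less than $d$. The same holds over $\mathbb Q$ for a dense set of nonnegative rational matrices with pattern $E$.
\item For square matrices, the Rowland--Wu polynomial is irreducible over $\C(a)$ and has full symmetric Galois group.
\end{enumerate}
\end{corollary}

\begin{proof}
A star with $k$ edges has $k+1$ matchable pairs. Any other connected bipartite graph contains a path with three edges, and so has at least five. Parts 1 and 2 follow from Theorem~\ref{th:main}.

In part 3, the degree for open patterns was obtained in Section~\ref{sec:formula}. For closed patterns, near a general point of $\Delta$ each entry is unbounded on the large solution and bounded on the others. So it is not in $\C(a)$, and by primitivity it has degree $d$. The simple group $A_d$ is neither cyclic nor a subquotient of $S_{d-1}$, which gives the second assertion. The Galois group over $\mathbb Q(a)$ contains $\Gamma$, and Hilbert's irreducibility theorem gives the third.

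The Rowland--Wu polynomial is nonzero, has degree at most $d$, and vanishes at $b_{11}$~\cite[Theorem 11.1]{CS}. The argument just given, which also covers $n=2$, shows that $b_{11}$ has degree $d$. This proves part 4.
\end{proof}

\section{Conclusion}

The matrix $B$ of~\cite{BGBY} is one branch of an algebraic function whose degree can be read from the spanning trees of the pattern. For open patterns, an eigenvalue problem of exactly this size computes it. For open and closed patterns outside a short list, no equations of lower degree suffice.

Two questions are not settled here. For closed patterns in general, we have not excluded $\Gamma=A_d$. For mixed patterns we have not determined $\Gamma$, and new exceptions do occur. Join one row to the border by three paths with four edges each, so that their entries are $t_s,1-t_s,t_s,1-t_s$ with $\sum t_s=1$. The matrix $A$ prescribes the squares of the ratios of the numbers $t_s/(1-t_s)$. Two square roots and a cubic equation then give all $d=12$ solutions.

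\end{document}
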